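# The Cost of Global Accuracy in Rotationally Invariant $\ell_1$-Norm Principal Component Analysis on Low-Rank Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rotationally invariant $\ell_1$-norm principal component analysis (L1-PCA) seeks the $K$-dimensional subspace that maximizes the entrywise $\ell_1$-norm of the projected data. Zheng, Wang, and So gave a method that, under step-size conditions, converges linearly to a critical point. We ask how fast any method can approach the optimal value when the data have fixed rank $r$, a case in which the usual L1-PCA is solvable in polynomial time. For every fixed $K\ge2$, we show that the rotationally invariant problem is NP-hard for just two samples, or four if the data must be centered. We then determine the cost of relative accuracy $\varepsilon$ for all fixed $r$ and $K$. If $\kappa=\min\{r,K\}$ equals one, it is polynomial in the input length and $\log(1/\varepsilon)$. If $\kappa\ge2$, it is $(1/\varepsilon)^{\Theta(r\kappa)}$ up to factors polynomial in the input length. The upper bound is unconditional, and the lower bound assumes the exponential time hypothesis.

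## I. Introduction

A few corrupted samples can mislead principal component analysis (PCA), and a common remedy is to measure the projected data in the $\ell_1$-norm [2]. Zheng, Wang, and So [1] studied the formulation

$$
\mathrm{OPT}=\max\{\|QQ^TX\|_1:\ Q\in\mathrm{St}(d,K)\}. \tag{1}
$$

The columns of $X\in\mathbb R^{d\times n}$ are the samples, $\|\cdot\|_1$ sums the absolute values of the entries, and $\mathrm{St}(d,K)$ consists of the $d\times K$ matrices with orthonormal columns. The objective depends only on the projector $\Pi=QQ^T$, which explains the name *rotationally invariant*.

Under conditions on its parameters, the PALMe method of [1] converges linearly to a limiting critical point of a two-block reformulation of (1). A further condition makes the limit critical for (1). It is natural to ask whether some method can keep a linear rate and reach the optimal value, at least on data of exactly low rank.

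Earlier work on the neighboring formulation

$$
\max\{\|Q^TX\|_1:\ Q\in\mathrm{St}(d,K)\} \tag{2}
$$

suggests that this should be possible. Kwak [3] proposed a fixed-point method for (2). Wang, Liu, and So [4] proved linear convergence of an alternating method, and Yang [5] obtained finite-step convergence results. Problem (2) is NP-hard even for $K=1$ [6], [7], but only because the rank may grow. Markopoulos, Karystinos, and Pados [7] solved it exactly with complexity $O(n^{rK-K+1})$ on data of rank $r$.

Hardness is also known for $\ell_1$ low-rank approximation [8] and for minimizing the sum of distances to a subspace [9], again on inputs of growing rank. The latter model is sometimes also called rotationally invariant L1-PCA [10], but it differs from (1). We are not aware of a published complexity result for (1) at fixed rank.

### A. Contribution

Let $\kappa=\min\{r,K\}$. Our first result is that (1) is NP-hard for every fixed $K\ge2$, even when $X$ consists of two orthogonal samples of equal length (Theorem 1). Unless P = NP, the algorithm of [7] therefore has no analogue for (1).

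Our main result determines the dependence on the accuracy (Theorem 2). For fixed $r$ and $K$ with $\kappa\ge2$, a dynamic program reaches relative error $\varepsilon$ in time $\varepsilon^{-6r\kappa}$, up to factors polynomial in the input length and $\log(1/\varepsilon)$. Under the exponential time hypothesis, the exponent cannot be lowered below $c\,r\kappa$, for an absolute constant $c>0$. This holds however the degree of the polynomial factor depends on $r$ and $K$. For $\kappa=1$, a polylogarithmic dependence on $1/\varepsilon$ is achievable.

The closest work is [7], and the reason for the contrast is as follows. Problem (2) sees $Q$ only through the $rK$ numbers that determine $Q^TX$. Problem (1) takes the norm in the $d$ ambient coordinates, and each coordinate can carry an independent binary choice. We show that suitable samples test such choices against $\Omega(r\kappa)$ linear equations at once.

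Several tools are classical. Packing equations into digits goes back to Karp [12], and trading the number of equations against the size of their coefficients is familiar in integer programming [16]. The algorithm follows the rounding and dynamic programming approach of Ibarra and Kim [13]. The lower bound also uses the type-B permutohedron and a Prouhet–Tarry–Escott identity.

### B. Notation and Definitions

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. Projectors are orthogonal. Inputs are rational with $d\ge K$, and $L$ is the bit length of $X$. Algorithms are deterministic. The numbers $r$ and $K$ are fixed, and $\mathrm{poly}(\cdot)$ denotes a polynomial that may depend on them.

**Definition 1 ($\varepsilon$-solution).** Let $1/\varepsilon\ge2$ be an integer. An $\varepsilon$-solution is a rational basis of a $K$-dimensional subspace whose projector satisfies $\|\Pi X\|_1\ge(1-\varepsilon)\mathrm{OPT}$.

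**Definition 2 (accuracy exponent).** The exponent $a(r,K)$ is the infimum of the numbers $a\ge0$ for which some algorithm computes an $\varepsilon$-solution in time $\mathrm{poly}(L)\,\varepsilon^{-a}$ for all $X$ of rank at most $r$ and all $\varepsilon$.

By the sparsification lemma [11], the *exponential time hypothesis* (ETH) is equivalent to the following statement: for some $\delta_0>0$, satisfiability of 3-CNF formulas with $M$ clauses cannot be decided in time $O(2^{\delta_0M})$.

In [1], the data are centered and $n\ge K$. Replacing $X$ by $[X,-X]$ centers it, preserves its rank, and doubles the objective. Zero columns can be appended freely. Hence Theorem 2 also holds under these conventions.

### C. Organization

Section II gives the algorithms. Section III develops the two reductions and proves the main theorem. Section IV concludes. The lemmas are proved in the appendix.

## II. Algorithm Design

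We may assume that $X$ has rank exactly $r\ge1$ and that $\|X\|_{\max}=1$. Then $\mathrm{OPT}\ge1$, because the subspace can contain any given sample. We use two standard results.

**Fact 1.**

(i) For fixed $r$, the zonotope $X[-1,1]^n$ has $O(n^{r-1})$ vertices, which can be listed in polynomial time by constructing the dual hyperplane arrangement [14].

(ii) Consider maximizing a rational polynomial over a nonempty compact set defined by rational polynomial equations, with the number of variables and the degrees fixed. A point within distance $\varepsilon$ of a maximizer can be computed in time polynomial in the input length and $\log(1/\varepsilon)$ [15].

These settle the easy cases.

**Lemma 1.**

(i) If $d\ge K+r$, then replacing $K$ by $\kappa$ does not change $\mathrm{OPT}$. A rational $\kappa$-dimensional subspace can be extended in polynomial time to a $K$-dimensional one with the same value.

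(ii) If $d<K+r$ or $\kappa=1$, then an $\varepsilon$-solution can be computed in time $\mathrm{poly}(L,\log(1/\varepsilon))$.

In the remaining case, let $U$ consist of $r$ columns of $X$ that maximize $\det(U^TU)$, and write $X=UY$. Replacing column $l$ of $U$ by sample $j$ multiplies this determinant by $Y_{lj}^2$, so $\|Y\|_{\max}\le1$. Once $B=Q^TU$ is fixed, the objective $\|QBY\|_1$ is a sum over the rows of $Q$. Those rows interact only through $Q^TQ$ and $Q^TU$, which leads to the following method.

**Algorithm 1.**

1. Set $D=6r^2nd^2/\varepsilon$. Round the entries of $U$ toward zero to multiples of $1/D$, obtaining $\tilde U$ with rows $\tilde u_i^T$.
2. For every $B\in(D^{-2}\mathbb Z\cap[-d,d])^{\kappa\times r}$, maximize $\sum_i\|q_i^TBY\|_1$ over $q_1,\dots,q_d\in(D^{-1}\mathbb Z\cap[-1,1])^\kappa$ subject to
$$\Big\|\sum_iq_iq_i^T-I\Big\|_{\max}\le \frac{2d}D,\qquad \sum_iq_i\tilde u_i^T=B.$$
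Use dynamic programming over $i$, with the two partial sums as the state.
3. Let $Q$ have the rows $q_i^T$ of the best feasible solution found. Extend its column space by Lemma 1(i) and return a basis.

**Lemma 2.** If $d\ge K+r$ and $\kappa\ge2$, then Algorithm 1 returns an $\varepsilon$-solution in time $\mathrm{poly}(L,\log(1/\varepsilon))\,\varepsilon^{-6r\kappa}$.

## III. Complexity Analysis

### A. A Reflection Identity and an Encoding of 3-SAT

Both reductions exploit the fact that $2\Pi-I$ is an isometry. Let $\mathcal Z\subset\mathbb R^m$ be a finite set of vectors with common squared length $\nu>0$, and put

$$\psi(w)=\max_{z\in\mathcal Z}\langle z,w\rangle,\qquad \mathcal Z(w)=\operatorname*{argmax}_{z\in\mathcal Z}\langle z,w\rangle .$$

For a nonzero $U\in\mathbb R^{d\times m}$ with rows $u_i^T$, define

$$\rho=\frac{\|U\|_F}{\sqrt{d\nu}},\qquad F_0=\frac12\sum_i\psi(u_i)+\frac{\rho d\nu}2 .$$

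For a matrix $Z$ with rows $z_i^T$, where $z_i\in\mathcal Z$, let $W_Z=(U+\rho Z)/2$. We call $Z$ *admissible* if $z_i\in\mathcal Z(u_i)$ for all $i$.

**Lemma 3.**

(i) Let $\Pi$ be a projector, let $w_i^T$ be the rows of $\Pi U$, and choose $z_i\in\mathcal Z(w_i)$. Then

$$
\sum_i\psi(w_i)=F_0-\frac12\sum_i\big(\psi(u_i)-\langle z_i,u_i\rangle\big)-\frac1\rho\|\Pi U-W_Z\|_F^2. \tag{3}
$$

(ii) Suppose that $Z$ is admissible, $U^TU=\rho^2Z^TZ$, and $U^TZ$ is symmetric. Let $G\in\mathbb R^{d\times k}$, with $k\ge0$, satisfy $W_Z^TG=0$. If $m\le K\le d-m-k$, then some projector of rank $K$ satisfies $\Pi U=W_Z$, $\Pi G=0$, and $\sum_i\psi(w_i)=F_0$.

If $U$ and $\mathcal Z$ are integral, an inadmissible $Z$ loses at least $1/2$ in (3).

The next lemma spreads a formula over $mk$ equations. Each unknown contributes a rank-one matrix, as one row of $W_Z$ does to $W_Z^TG$.

**Lemma 4.** Fix $m,k\ge1$. From a 3-CNF formula with $M$ clauses one can compute in polynomial time a number $N\in[2M,8M]$, vectors

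$$\xi_j\in\{e_a\}_{a\le m}\cup\{e_a-e_b\}_{a<b\le m},\qquad g_j\in\mathbb Z^k\qquad(j\le N),$$

and a nonzero $C\in\mathbb Z^{m\times k}$ such that the formula is satisfiable if and only if

$$
\sum_{j=1}^Ns_j\,\xi_jg_j^T=C \tag{4}
$$

has a solution $s\in\{\pm1\}^N$. The entries of the $g_j$ and of $C$ have absolute value at most $H=7^{13M/(mk)+14}$.

### B. Hardness for Two Samples

**Theorem 1.** Fix $K\ge2$. Computing an $\varepsilon$-solution of (1), with $1/\varepsilon$ given in binary, is NP-hard even when $X$ is an integer matrix with two orthogonal columns of equal length.

*Proof.* Apply Lemma 4 with $m=k=1$, and let $a_1,\dots,a_\ell$ be the nonzero numbers among $4|g_1|,\dots,4|g_N|,4|C|$. The formula is satisfiable if and only if $\sum_js_ja_j=0$ for some signs $s_j$.

Put $A=\sum_ja_j^2$, $p=A/8-1$, and $q=A/8+1$. Then $p$ and $q$ are positive integers with $A+2p^2=2q^2$. Let $X$ have the rows

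$$(a_1,0),\ \dots,\ (a_\ell,0),\quad (p,q),\quad(p,-q),$$

followed by $\ell+2K$ zero rows. Thus $d=2\ell+2K+2$ and $X^TX=2q^2I$.

Use Lemma 3 with $U=X$ and $\mathcal Z=\{\pm1\}^2$. The left side of (3) is then $\|\Pi X\|_1$. With $B=\sqrt{2d}\,\|X\|_F$, we have $F_0=(\|X\|_1+B)/2\le B$. An admissible $Z$ begins with the rows $(1,s_1),\dots,(1,s_\ell),(1,1),(1,-1)$, and its other rows are arbitrary. Hence

$$
(X^TZ)_{12}-(X^TZ)_{21}=\sum_js_ja_j. \tag{5}
$$

Suppose that some signs make (5) vanish. Complete $Z$ with the rows $(1,-s_j)$ and $K$ copies of the pair $(1,1),(1,-1)$. Then $Z^TZ=dI$, so $X^TX=\rho^2Z^TZ$. Lemma 3 gives $\mathrm{OPT}=F_0$.

Suppose that no signs make (5) vanish. Take any $\Pi$, and choose $Z$ as in Lemma 3(i). If $Z$ is inadmissible, the loss in (3) is at least $1/2\ge1/B$. Otherwise put $E=W_Z-\Pi X$. Since $X^T\Pi X$ is symmetric and (5) is a nonzero multiple of $4$,

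$$\rho\le|(X^TE)_{12}-(X^TE)_{21}|\le\|X\|_F\|E\|_F .$$

The loss is then at least $\rho/\|X\|_F^2=1/B$. Therefore $\mathrm{OPT}\le(1-B^{-2})F_0$.

Set $1/\varepsilon=2B^2=16dq^2$. The formula is satisfiable exactly when an $\varepsilon$-solution has value at least $(1-\varepsilon)F_0$. That value is rational and $F_0$ involves a single square root, so the comparison takes polynomial time. ∎

For later use, this reduction has $1/\varepsilon\le\mathrm{poly}(M)H^4$.

### C. Testing Many Equations at Once

Fix $k\ge1$ and $2\le m\le K$. Take the system (4) for a formula with $M\ge K+m+k$ clauses. We construct data of rank at most $m+k$ in three steps. A first block of samples has a maximizer for every sign vector $s$. A matrix $G$ measures the residual of (4). A second block of samples then acts as the penalty $-\|\Pi G\|_F^2$.

**Step 1: tied maximizers.** Let $\mathcal G$ be the group of $m\times m$ signed permutation matrices. Put $z_0=(1,3,\dots,2m-1)^T$, $\nu=\|z_0\|^2$, and $\mathcal Z=\mathcal Gz_0$. The rearrangement inequality and the identity $|x+y|+|x-y|=2\max\{|x|,|y|\}$ give

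$$
\psi(w)=\sum_a|w_a|+\sum_{a<b}\big(|w_a+w_b|+|w_a-w_b|\big). \tag{6}
$$

Obtain $\mu_1,\mu_2,\mu_3$ from $z_0$ by replacing its first two entries by $(0,3)$, $(2,2)$, $(2,3)$, respectively. Then

$$\mathcal Z(\mu_1)=\{\mu_1\pm e_1\},\quad \mathcal Z(\mu_2)=\{\mu_2\pm(e_1-e_2)\},\quad \mathcal Z(\mu_3)=\mathcal Z(z_0)=\{z_0\}.$$

Define $S=N+m+4$ *seeds* $(v_j,t_j)$ of three kinds.

- *Variables*, $j\le N$. Let $v_j$ be a coordinate permutation of $\mu_1$ or $\mu_2$ with $\mathcal Z(v_j)=\{v_j\pm\xi_j\}$, and let $t_j=\nu(4N+j)$.
- *Anchors*, $j=N+a$ with $1\le a\le m$. Let $v_{N+1}=\mu_3$. For $a\ge2$, let $v_{N+a}$ be $\mu_3$ with entry $a$ negated. Let $t_j=\nu$.
- *Four fillers.* Let $v_j=z_0$. Put $A=\nu^{-1}\sum_{j\le N+m}t_j^2\|v_j\|^2$, a positive integer. By the four-square theorem, choose the four $t_j$ as nonnegative integers whose squares sum to $6A^2S-A$. Exhaustive search finds them, since $A\le\mathrm{poly}(M)$.

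The matrix $U$ has $d=3|\mathcal G|S$ rows, indexed by $i=(j,\sigma,l)$ with $j\le S$, $\sigma\in\mathcal G$, and $l\le3$:

$$
u_{(j,\sigma,l)}=\omega_{\sigma,l}\,t_j\,\sigma v_j,\qquad
(\omega_{\sigma,1},\omega_{\sigma,2},\omega_{\sigma,3})=\begin{cases}(4,1,1),&\sigma=I,\\(3,3,0),&\sigma\ne I.\end{cases} \tag{7}
$$

Both triples have sum $6$ and sum of squares $18$. They are therefore interchangeable in first and second moments, while the factor $4$ singles out one row. In particular, $\|U\|_F^2=18|\mathcal G|\cdot6A^2S\nu=(6A)^2d\nu$, so $\rho=6A$ is an integer.

Let $X_1$ have the columns $Ue_a$ and $U(e_a\pm e_b)$, $a<b$. By (6), $\|\Pi X_1\|_1$ is the left side of (3).

Call $(i,c)$ a *candidate* if $c\in u_i+\rho\mathcal Z(u_i)$. Thus $c$ is an integer vector, and it is a possible $i$-th row of $2W_Z$ for admissible $Z$. Call the rows $i_j=(j,I,1)$, $j\le N+m$, and their candidates *active*.

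**Lemma 5.**

(i) The candidate vectors of any one row lie in a single $\mathcal G$-orbit.

(ii) Row $i_{N+a}$ has a unique candidate vector $c_a$, and $c_1,\dots,c_m$ are linearly independent.

(iii) If $(i,c)$ is active and $(i',c')$ is any other candidate, then $c$ and $c'$ are linearly independent.

**Step 2: the residual.** Define $G\in\mathbb Q^{d\times k}$ to have row $g_j^T$ at position $i_j$, $j\le N+m$, and zero rows elsewhere. For $j\le N$, the vector $g_j$ comes from (4). By Lemma 5(ii), the anchor rows are determined by

$$\sum_{a=1}^mc_ag_{N+a}^T=-\rho C-\sum_{j\le N}(4t_j+\rho)v_jg_j^T .$$

Cramer's rule gives $\|G\|_F\le\mathrm{poly}(M)H$. Every admissible $Z$ has $z_{i_j}=v_j+s_j\xi_j$ for $j\le N$ and some signs $s_j$. Consequently,

$$
W_Z^TG=\frac\rho2\Big(\sum_{j\le N}s_j\xi_jg_j^T-C\Big). \tag{8}
$$

**Step 3: the penalty.** For each active candidate $(i,c)$, choose an integer vector $y\perp c$ with $\langle y,c'\rangle\ne0$ for all other candidates $(i',c')$.

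To find it, let $J$ be the number of candidates and try $y=\|c\|^2x-\langle x,c\rangle c$ for $x\in\{0,\dots,J\}^m$. By Lemma 5(iii), each other candidate excludes one hyperplane of vectors $x$, hence at most a fraction $1/(J+1)$ of this grid. So some $x$ succeeds.

Let $\Lambda$ be one plus the largest squared length of a candidate vector, and put $y^\pm_{i,c}=\Lambda y\pm c$. These integer vectors have size $\mathrm{poly}(M)$ and the following property:

**(P)** For every candidate $(i',c')$, both numbers $\langle y^\pm_{i,c},c'\rangle$ are nonzero integers. Their signs are $+$ and $-$, respectively, if $(i',c')=(i,c)$, and are equal otherwise.

Choose positive integers $R\le\mathrm{poly}(M)$ and $\Gamma\le\mathrm{poly}(M)H$ with

$$R\ge\max\Big\{\rho,\ \|U\|_F,\ \sqrt d\,|\mathcal G|\sum_{(i,c),\pm}\|y^\pm_{i,c}\|\Big\},\qquad \Gamma\ge\|G\|_F,$$

and set

$$\eta=\frac1{8\Gamma^2},\qquad\tau=\frac1{64R^5\Gamma^2}.$$

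For each active candidate $(i,c)$ and each choice of sign, let $X_2$ contain the columns

$$Uy^\pm_{i,c}\mp\eta\,GG^Te_i\qquad\text{and}\qquad U\sigma y^\pm_{i,c}\quad(\sigma\in\mathcal G,\ \sigma\ne I).$$

The data matrix is $X=[X_1,\tau X_2]$. Its columns lie in the range of $[U,G]$, so its rank is at most $m+k$. It is computable in time $\mathrm{poly}(M)$.

The seminorm

$$\chi(w)=\sum_{(i,c),\pm}\ \sum_{\sigma\in\mathcal G}|\langle\sigma y^\pm_{i,c},w\rangle|$$

is $\mathcal G$-invariant. By Lemma 5(i), the number $F_1=\sum_i\chi\big((u_i+\rho z_i)/2\big)$ is therefore the same for all admissible $Z$.

**Lemma 6.** Every projector satisfies $\|\Pi X_2\|_1\le2R^2$. If $Z$ is admissible and $\Delta=\|\Pi U-W_Z\|_F\le1/(4R)$, then

$$
\Big|\,\|\Pi X_2\|_1-F_1+2\eta\|\Pi G\|_F^2\,\Big|\le R\Delta. \tag{9}
$$

Combining this penalty with (3) and (8) produces a gap.

**Lemma 7.** Let $F^*=F_0+\tau F_1$. If (4) is solvable, then $\mathrm{OPT}\ge F^*$. Otherwise, $\mathrm{OPT}\le F^*-\tau^2$.

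### D. The Accuracy Exponent

**Theorem 2.** Fix $r,K\ge1$, let $\kappa=\min\{r,K\}$, and consider (1) on rational data of rank at most $r$.

(i) If $\kappa=1$, an $\varepsilon$-solution can be computed in time $\mathrm{poly}(L,\log(1/\varepsilon))$. If $\kappa\ge2$, this is impossible unless P = NP.

(ii) If $\kappa\ge2$, then $a(r,K)\le6r\kappa$.

(iii) If $\kappa\ge2$ and ETH holds with constant $\delta_0$, then $a(r,K)\ge\delta_0\,r\kappa/876$.

*Proof.* Parts (i) and (ii) follow from Lemmas 1 and 2 and Theorem 1.

For (iii), take a formula with $M\ge K+r$ clauses. We claim that its satisfiability can be decided in polynomial time from one $\varepsilon$-solution of an instance of rank at most $r$, where

$$
L\le\mathrm{poly}(M),\qquad 1/\varepsilon\le\mathrm{poly}(M)\,2^{876M/(r\kappa)}. \tag{10}
$$

Since $7^{52}<2^{146}$, the bound in Lemma 4 satisfies $H^4=O(2^{146M/(mk)})$.

If $r=2$, use the reduction of Theorem 1. It has $m=k=1$ and $r\kappa=4$, so (10) holds.

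If $r\ge3$, use Section III-C with $m=\min\{K,\lceil r/2\rceil\}\ge2$ and $k=r-m$. Then $m\ge\kappa/2$ and $k\ge r/3$, so $mk\ge r\kappa/6$. The number $F^*$ is rational, computable in polynomial time, and at most $\mathrm{poly}(M)$. Set $1/\varepsilon=\lceil2F^*/\tau^2\rceil\le\mathrm{poly}(M)H^4$. By Lemma 7, the formula is satisfiable exactly when an $\varepsilon$-solution has value greater than $F^*-\tau^2$. This proves the claim.

An algorithm with running time $\mathrm{poly}(L)\varepsilon^{-a}$ thus decides 3-SAT in time $\mathrm{poly}(M)\,2^{876aM/(r\kappa)}$. This contradicts ETH if $a<\delta_0r\kappa/876$. ∎

The theorem can be read in terms of convergence rates. Consider any method whose initialization and iterations each take time $\mathrm{poly}(L)$, and let $\kappa\ge2$.

By (i), unless P = NP, the method cannot guarantee relative error $2^{\mathrm{poly}(L)}(1-1/\mathrm{poly}(L))^t$ after $t$ iterations. By (iii), under ETH, even a guarantee $\mathrm{poly}(L)\,t^{-\theta}$ forces $\theta=O(1/(r\kappa))$. Conversely, running the algorithms of Section II with $\varepsilon=1/2,1/4,\dots$ achieves every $\theta<1/(6r\kappa)$, with $t$ counting elementary steps.

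## IV. Conclusions

For rotationally invariant L1-PCA with fixed $r$ and $K$, and assuming P ≠ NP, the optimal value can be approached at a cost polynomial in $L$ and $\log(1/\varepsilon)$ exactly when $\min\{r,K\}=1$. In all other cases, under ETH, the best power of $1/\varepsilon$ has order $r\min\{r,K\}$. The linear convergence to critical points proved in [1] therefore has no efficient global counterpart, even on noiseless planar data.

We have not determined the constant in the exponent. Our bounds also leave open the complexity of computing a critical point at fixed rank.

## Appendix

### A. Proof of Lemma 1

(i) Only the case $K>r$ needs proof. The range of a rank-$K$ projector $\Pi$ contains an $r$-dimensional subspace that contains the range of $\Pi X$. Its projector $\Pi'$ satisfies $\Pi'X=\Pi'\Pi X=\Pi X$.

Conversely, since $d-2r\ge K-r$, any $r$-dimensional subspace can be extended by $K-r$ independent vectors orthogonal to it and to the range of $X$. This leaves the projected data unchanged, and Gaussian elimination finds such vectors.

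(ii) Let $\mathcal V$ be the vertex set of $X[-1,1]^n$, so that $\|X^Tx\|_1=\max_{y\in\mathcal V}\langle y,x\rangle$. The objective is $nd$-Lipschitz in $\Pi$ for the spectral norm, and $\mathrm{OPT}\ge1$. It therefore suffices to compute the bases below to $O(\log(nd/\varepsilon))$ bits and keep the best one.

If $d<K+r$, then $d$ is bounded. Summing over rows gives

$$\|\Pi X\|_1=\max_{y_1,\dots,y_d\in\mathcal V}\operatorname{tr}\big(\Pi[y_1,\dots,y_d]\big).$$

There are polynomially many tuples. For each one, apply Fact 1(ii) on $\mathrm{St}(d,K)$.

If $d\ge K+r$ and $\kappa=1$, part (i) reduces the problem to $K=1$. For a unit vector $q$, the value $\|qq^TX\|_1$ is the maximum of $\langle t,q\rangle\langle y,q\rangle$ over $t\in\{\pm1\}^d$ and $y\in\mathcal V$. Moreover,

$$2\langle t,q\rangle\langle y,q\rangle=\langle t,y\rangle+\langle t,(2qq^T-I)y\rangle\le\|y\|_1+\sqrt d\,\|y\|.$$

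Equality holds when $t$ is a sign vector of $y$ and $q$ is parallel to $y/\|y\|+t/\sqrt d$, a vector of length at least one. Trying this direction for every $y\in\mathcal V$ solves the problem. ∎

### B. Proof of Lemma 2

The algorithm maximizes $\tilde F(Q)=\|QQ^T\tilde UY\|_1$ over the grid matrices $Q$ with $\|Q^TQ-I\|_{\max}\le2d/D$. For any projector $\Pi$,

$$QQ^T\tilde UY-\Pi X=(QQ^T-\Pi)\tilde UY+\Pi(\tilde U-U)Y.$$

The columns of $\tilde UY$ and $(\tilde U-U)Y$ have length at most $r\sqrt d$ and $r\sqrt d/D$, respectively. Hence

$$
\|QQ^T-\Pi\|\le\frac{2rd}D\quad\Longrightarrow\quad\big|\tilde F(Q)-\|\Pi X\|_1\big|\le\frac{3r^2nd^2}D=\frac\varepsilon2. \tag{11}
$$

Round an optimal $Q^*\in\mathrm{St}(d,\kappa)$ toward zero to the grid. Each product of two entries changes by at most $2/D$. So the rounded matrix is feasible and satisfies the hypothesis of (11) with $\Pi=Q^*Q^{*T}$. The computed $Q$ therefore has $\tilde F(Q)\ge\mathrm{OPT}-\varepsilon/2$.

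This $Q$ satisfies $\|Q^TQ-I\|\le2rd/D<1$. It thus has full column rank, and the projector onto its range satisfies $\|QQ^T-\Pi\|=\|Q^TQ-I\|$. Applying (11) again gives $\|\Pi X\|_1\ge\mathrm{OPT}-\varepsilon\ge(1-\varepsilon)\mathrm{OPT}$.

Each entry of $B$ or of a state takes at most $3dD^2$ values. The matrix $B$ has $\kappa r$ entries, a state has $\kappa(\kappa+1)/2+\kappa r$ independent entries, and each state has $(2D+1)^\kappa$ transitions. The total power of $D$ is $4\kappa r+\kappa^2+2\kappa\le6r\kappa$. All numbers have $\mathrm{poly}(L,\log D)$ bits. ∎

### C. Proof of Lemma 3

(i) Put $V=(2\Pi-I)U$. Then $\|V\|_F=\|U\|_F=\rho\|Z\|_F$, so

$$\langle Z,V\rangle=\rho d\nu-\frac{\|V-\rho Z\|_F^2}{2\rho}.$$

Now (3) follows from $\sum_i\psi(w_i)=\frac12\langle Z,U\rangle+\frac12\langle Z,V\rangle$ and $V-\rho Z=2(\Pi U-W_Z)$.

(ii) The hypotheses give $4W_Z^T(U-W_Z)=(U+\rho Z)^T(U-\rho Z)=0$. So the range of $W_Z$, of dimension at most $m$, lies in the orthogonal complement of the range of $[U-W_Z,G]$, of dimension at least $d-m-k$. Any $K$-dimensional subspace between the two has $\Pi U=W_Z$ and $\Pi G=0$.

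Each $z_i$ maximizes both $\langle\cdot,u_i\rangle$ and $\langle\cdot,z_i\rangle$ over $\mathcal Z$, so $z_i\in\mathcal Z(w_i)$. Both losses in (3) then vanish. ∎

### D. Proof of Lemma 4

Represent true and false by $1$ and $-1$, and repeat literals so that each clause has three. A clause with literals $\ell_1,\ell_2,\ell_3$ holds exactly when

$$
\ell_1+\ell_2+\ell_3+s'+s''=1 \tag{12}
$$

for some slack signs $s',s''$.

Split the clauses into $m$ groups of size at most $M'=\lceil M/m\rceil$, and put $T=13M'$. We first build an $m\times T$ system $\sum_js_j\xi_jf_j^T=C'$, whose entries we call cells.

Group $a$ receives its own copy of each variable occurring in it, and two slacks per clause. These unknowns have $\xi_j=e_a$, so their coefficients in row $a$ can be chosen freely. Cell $(a,t)$ holds equation (12) for the $t$-th clause of the group.

Next, consider each variable and each pair $a<b$ of groups that are consecutive among those containing it. Introduce a *link* unknown $s$ with $\xi=e_a-e_b$. A group has at most $3M'$ copies, so it meets at most $6M'$ links. We can therefore greedily assign to each link a column $t\in\{M'+1,\dots,13M'\}$ so that links sharing a group receive different columns.

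Give the link the coefficient vector $f=e_t$. Give the two copies $x_a$ and $x_b$ the coefficients $-1$ and $+1$ in column $t$. Cells $(a,t)$ and $(b,t)$ then read $s-x_a=0$ and $-s+x_b=0$. All unused cells read $0=0$.

This system is solvable exactly when the formula is satisfiable. It has $2M$ slacks, at most $3M$ copies, and at most $3M$ links. Its coefficients have absolute value at most $3$. For any signs, each cell has residual at most $6$ in absolute value.

Finally, split the columns into $k$ blocks of at most $\beta=\lceil T/k\rceil\le13M/(mk)+14$ columns. Combine the columns of each block with weights $1,7,7^2,\dots$. This turns $f_j$ into $g_j$ and $C'$ into $C$, with entries bounded by $7^\beta\le H$. A combined residual vanishes only if all its digits do, because its lowest nonzero digit would not be divisible by $7$. Also $C\ne0$, since $C'$ is a nonzero $0/1$ matrix. ∎

### E. Proof of Lemma 5

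(i) For row $(j,\sigma,l)$, put $\lambda=\omega_{\sigma,l}t_j$. If $\lambda=0$ or $j$ is a filler, the candidate vectors lie in the orbit of $(\lambda+\rho)z_0$. Otherwise $v_j\in\mathcal G\mu_p$ for some $p\in\{1,2,3\}$, and they lie in the orbit of $\lambda\mu_p+\rho z_0$. Indeed, for $p=1,2$, the two elements of $\mathcal Z(\mu_p)$ are exchanged by a signed permutation that fixes $\mu_p$.

(ii) The vector $c_1=4\nu\mu_3+\rho z_0$ has no zero entry, and for $a\ge2$ the vector $c_a$ is $c_1$ with entry $a$ negated. Their span contains $e_2,\dots,e_m$ and $c_1$, so it is $\mathbb R^m$.

(iii) Consider the ratio of the smallest to the second smallest absolute entry of a candidate vector. It is invariant under $\mathcal G$ and under nonzero scaling. It equals $1/3$ if $\lambda=0$ or $j$ is a filler. In the other cases it equals

$$\varphi_1(\lambda)=\frac\rho{3\lambda+3\rho},\qquad\varphi_2(\lambda)=\frac{2\lambda+\rho}{2\lambda+3\rho},\qquad\varphi_3(\lambda)=\frac{2\lambda+\rho}{3\lambda+3\rho}$$

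for $p=1,2,3$, respectively. The first function is strictly decreasing, and the other two are strictly increasing. For $\lambda>0$ we have $\varphi_1(\lambda)<1/3<\varphi_3(\lambda)<\varphi_2(\lambda)$.

Anchors have $\lambda\le4\nu$, while every nonzero $\lambda$ of a variable exceeds $4\nu$. Hence a ratio different from $1/3$ determines both $p$ and $\lambda$.

For a variable $j$, the value $\lambda=4t_j>16N\nu$ occurs only in row $i_j$. This is because the $t_j$ are distinct and inactive variable rows have $\lambda\le15N\nu$. The two candidate vectors of this row, $(4t_j+\rho)v_j\pm\rho\xi_j$, are independent since $v_j\perp\xi_j$.

Among anchor rows, $\lambda=4\nu$ occurs only in the active ones, and part (ii) applies. ∎

### F. Proof of Lemma 6

Every entry of $\eta\Pi GG^T$ has absolute value at most $\eta\Gamma^2=1/8$, and every column of $\eta GG^T$ has length at most $1/8$. Since $\|y^\pm_{i,c}\|\ge1$, each column of $X_2$ built from $y^\pm_{i,c}$ has length at most $2R\|y^\pm_{i,c}\|$. Summing $\|\Pi x\|_1\le\sqrt d\,\|x\|$ over the columns gives $\|\Pi X_2\|_1\le2R^2$.

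Now let $Z$ be admissible with $\Delta\le1/(4R)$, and let $w_{i'}^T$ be the rows of $\Pi U$. Fix an active candidate $(i,c)$ and a row $i'$, and put $c'=u_{i'}+\rho z_{i'}$. After projection, the two perturbed columns belonging to $(i,c)$ have the entries

$$\langle y^\pm_{i,c},w_{i'}\rangle\mp\eta(\Pi GG^T)_{i'i}$$

in row $i'$. By (P), $|\langle y^\pm_{i,c},c'/2\rangle|\ge1/2$. Replacing $c'/2$ by $w_{i'}$ changes this inner product by at most $R\Delta\le1/4$, and the perturbation is at most $1/8$. Neither changes its sign.

By (P) again, the two perturbations cancel in the sum of the absolute values unless $(i',c')=(i,c)$. In that case they contribute $-2\eta(\Pi GG^T)_{ii}$. This happens for exactly one candidate of each active row, and the columns of $GG^T$ with inactive index vanish. Therefore

$$\|\Pi X_2\|_1=\sum_{i'}\chi(w_{i'})-2\eta\operatorname{tr}(\Pi GG^T).$$

The trace equals $\|\Pi G\|_F^2$. Finally,

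$$\Big|\sum_{i'}\chi(w_{i'})-F_1\Big|\le\sum_{(i,c),\pm}\sum_\sigma\|(\Pi U-W_Z)\sigma y^\pm_{i,c}\|_1\le R\Delta .$$

This proves (9). ∎

### G. Proof of Lemma 7

Suppose that $s$ solves (4). Put $\zeta_j=v_j+s_j\xi_j$ for $j\le N$, and let $\zeta_j$ be the unique element of $\mathcal Z(v_j)$ for the other seeds. The matrix $Z$ with $z_{(j,\sigma,l)}=\sigma\zeta_j$ is admissible. By (7),

$$U^TU=18\sum_{j,\sigma}t_j^2\,\sigma v_jv_j^T\sigma^T,\qquad U^TZ=6\sum_{j,\sigma}t_j\,\sigma v_j\zeta_j^T\sigma^T,\qquad Z^TZ=3\sum_{j,\sigma}\sigma\zeta_j\zeta_j^T\sigma^T.$$

For any $m\times m$ matrix $E$, the sum $\sum_\sigma\sigma E\sigma^T$ is a multiple of $I$: sign changes cancel the off-diagonal entries, and permutations equalize the diagonal. Thus all three matrices are multiples of $I$. In particular $U^TZ$ is symmetric, and comparing traces gives $U^TU=\rho^2Z^TZ$.

By (8), $W_Z^TG=0$. Also $d\ge M\ge K+m+k$. Lemma 3(ii) and (9) with $\Delta=0$ now give a rank-$K$ projector of value $F_0+\tau F_1=F^*$.

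Suppose instead that (4) has no solution. Take any projector $\Pi$, choose $Z$ as in Lemma 3(i), and put $\Delta=\|\Pi U-W_Z\|_F$.

*Case 1: $Z$ is inadmissible, or $\Delta>1/(4R\Gamma)$.* Since $\rho\le R$, the loss in (3) is at least $1/(16R^3\Gamma^2)=4\tau R^2$. Lemma 6 and $F_1\ge0$ give

$$\|\Pi X\|_1\le F_0-4\tau R^2+2\tau R^2\le F^*-\tau^2 .$$

*Case 2: $Z$ is admissible and $\Delta\le1/(4R\Gamma)$.* The residual in (8) is a nonzero integer matrix, so $\|W_Z^TG\|_F\ge1/2$. Hence

$$R\|\Pi G\|_F\ge\|(\Pi U)^TG\|_F\ge\frac12-\Delta\Gamma\ge\frac14 .$$

It follows that $2\eta\|\Pi G\|_F^2\ge1/(64R^2\Gamma^2)=\tau R^3$. By (3) and (9),

$$\|\Pi X\|_1\le F^*-\frac{\Delta^2}R+\tau R\Delta-\tau^2R^3\le F^*-\frac34\tau^2R^3\le F^*-\tau^2,$$

where the middle step maximizes over $\Delta$ and the last uses $R\ge\rho\ge6$. ∎
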